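\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Rn}{\mathbb R^n}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\G}{\mathcal G}
\newcommand{\A}{\mathcal A}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
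\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Exact stepsize and inertia ranges for Bregman forward-reflected-backward
methods under relative smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Wang and Wang asked whether the Lipschitz assumptions behind their Bregman
inertial forward-reflected-backward (BiFRB) method can be weakened to relative
smoothness. We answer this question for constant parameters that do not depend on
the kernel. BiFRB itself can cycle for every stepsize. For its mirror form, the
known guarantee under relative smoothness alone needs nonpositive inertia. We
prove that this is necessary for composite problems, even if the nonsmooth term is
the indicator of a polytope. Without a nonsmooth term, however, every inertial
parameter $\beta\in[0,1)$ can be used. We find exactly the stepsizes $\lambda$ for
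which, for every kernel, steps and gradients vanish along every sequence of
iterates that stays in a compact subset of the kernel's open domain. For convex
objectives with relative smoothness constant $L$, the condition is
$\lambda L\le1/2$ if $\beta\le1/2$, and $\lambda L\le(1-\sqrt{2\beta-1})^2/4$ if
$\beta>1/2$. The nonconvex range is explicit too. If the reflection is dropped,
which gives the mirror heavy-ball method, the condition is
$\sqrt{\lambda L}+\sqrt\beta\le1$. For all other stepsizes there is a periodic
orbit with the entropy kernel in some dimension.
\end{abstract}

\section{Introduction}
Consider the problem
\begin{equation}\label{eq:problem}
\min_x\ F(x)=f(x)+g(x),
\end{equation}
in which $f$ is proper and lower semicontinuous (lsc), $g$ is differentiable, and
neither has to be convex. Starting from the forward-reflected-backward method of
Malitsky and Tam~\cite{MT}, Wang and Wang~\cite{WW} introduced the Bregman
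inertial forward-reflected-backward method (BiFRB) for~\eqref{eq:problem}. Their
analysis requires a Lipschitz gradient $\nabla g$ and a strongly convex kernel $h$
with Lipschitz gradient. For suitable kernels it provides one stepsize for all
inertial parameters in $[0,1)$. The first question raised
in~\cite[Section~8]{WW} is whether the two Lipschitz conditions can be traded for
relative smoothness in the sense of~\cite{BBT,BSTV}. We write this condition as
\begin{equation}\label{eq:rel}
g-\mu h\ \text{ and }\ Lh-g\ \text{ are convex},\qquad \mu\le0<L .
\end{equation}
The setting of~\cite{BSTV} is $\mu=-L$, and $\mu=0$ means that $g$ is convex.

The best answer we know of is due to Wang, Themelis, Ou and Wang~\cite{WTOW}. They
move the reflection and the inertia to the dual space. Informally, their method is
the case $\omega=1$ of
\begin{multline}\label{eq:informal}
x_{k+1}\in(\nabla h+\lambda\partial f)^{-1}\Big(\nabla h(x_k)
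+\beta\big(\nabla h(x_k)-\nabla h(x_{k-1})\big)\\
-\lambda\nabla g(x_k)-\omega\lambda\big(\nabla g(x_k)-\nabla g(x_{k-1})\big)\Big).
\end{multline}
Under~\eqref{eq:rel} alone they obtain a merit function when
$\beta\le\lambda\mu$ and $3\lambda L<1+2\beta$; see~\cite[Theorem~3.6(A)]{WTOW}.
This excludes all positive inertia, and for $\mu<0$ it excludes $\beta=0$ as well.
In~\cite[Remark~3.7]{WTOW} the restriction is linked to a conjecture of Dragomir,
Taylor, d'Aspremont and Bolte~\cite{DTAB} on the failure of nonadaptive inertia
under relative smoothness. Other inertial Bregman methods choose the inertia by
backtracking~\cite{MOPS} or put further conditions on the kernel~\cite{Godeme}.

\emph{Our aim is to determine exactly which constant parameters can be used when
nothing beyond~\eqref{eq:rel} is known about the kernel.}

Our \emph{main results} are the following. BiFRB itself has no such parameters
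(Example~\ref{ex:bifrb}), so we study~\eqref{eq:informal}, with any $\omega\ge0$.

(a) \emph{Smooth problems admit positive inertia.} Let $f=0$ and $0\le\beta<1$.
Theorem~\ref{thm:smooth} gives an explicit condition on the stepsize. If it holds,
then for every kernel, steps and gradients vanish along every sequence of iterates
that stays in a compact subset of the kernel's open domain. If it fails, the
method has a periodic orbit with the entropy kernel, in a dimension that depends
on the parameters. Some cases are listed below.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}\hline
reflection & curvature & inertia & exact condition\\\hline
$\omega=1$ & $\mu=-L$ & $\beta=0$ & $\lambda L\le t_*\approx0.3239$\\
$\omega=1$ & $\mu=0$ & $0\le\beta\le1/2$ & $\lambda L\le1/2$\\
$\omega=1$ & any $\mu\le0$ & $1/2<\beta<1$ & $\lambda L\le(1-\sqrt{2\beta-1})^2/4$\\
$\omega=0$ & any $\mu\le0$ & $0\le\beta<1$ & $\lambda L\le(1-\sqrt\beta)^2$\\\hline
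\end{tabular}
\end{center}
Here $t_*$ is the real root of $16t^3-8t^2+4t=1$. For $\omega=1$ and $\mu=-L$,
the number $t_*/L$ is also the largest stepsize that serves all
$\beta\in[0,1/2]$. In contrast to~\cite[Proposition~4.2]{WW}, no stepsize serves
all $\beta\in[0,1)$. When the stepsize condition is strict, the sequences above
have finite length under local regularity and a Kurdyka-\L ojasiewicz assumption
(Theorem~\ref{thm:length}).

(b) \emph{Composite problems do not.} The range found in~\cite{WTOW} is exact
(Theorem~\ref{thm:composite}). Its sign condition on $\beta$ is needed even when
$f$ is the indicator of a polytope. For convex $f$, a modified method that reuses
the last subgradient recovers the range in~(a), except possibly its endpoint
(Proposition~\ref{prop:recycle}).

The convergence proof rewrites an inertial step as a proximal step towards
\emph{all} earlier iterates, with nonnegative weights. As in~\cite{WTOW}, the
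merit function comes from the minimum value of a model, but we also average that
value over future iterations. The counterexamples come from a scalar problem: find
a periodic solution of a linear recurrence whose components all peak at the same
time. Several tools are borrowed. Treating~\eqref{eq:rel} through two convex
functions is done in~\cite{DTAB}. The sign patterns in Lemma~\ref{lem:alt} are
those of Zames--Falb multipliers~\cite{ZF,LRP}. Cycles formed by shifting
coordinates, and the opposition between cycles and multipliers, appear in work on
the Euclidean heavy-ball method~\cite{GTD,PT}. Lemma~\ref{lem:envelope} concerns a
Bregman envelope from~\cite{BCN}; interpolation and lower bounds relative to the
entropy are studied in~\cite{Dragomir,AO}.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:method} proves
convergence under an abstract parameter rule, and Section~\ref{sec:cycles}
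constructs periodic orbits. The two sides are matched in
Section~\ref{sec:stepsize}. Section~\ref{sec:conclusion} lists what remains open.

\section{Notation and preliminaries}\label{sec:prelim}
We write $\N=\{0,1,2,\dots\}$ and use the convention $0^0=1$. The indicator
function and the normal cone of a convex set $X$ are $\delta_X$ and $N_X$. A
\emph{kernel} is a differentiable, strictly convex function $h$ on a nonempty open
convex set $C\subseteq\Rn$. For differentiable $u:C\to\R$, let
$D_u(x,y)=u(x)-u(y)-\ip{\nabla u(y)}{x-y}$. The three-point identity reads
\begin{equation}\label{eq:three}
\ip{\nabla u(y)-\nabla u(x)}{z-y}=D_u(z,x)-D_u(z,y)-D_u(y,x).
\end{equation}

Constants $\mu\le0<L$ are fixed throughout, and $\G(h)$ is the class of
differentiable $g:C\to\R$ that satisfy~\eqref{eq:rel}. To $g\in\G(h)$ we attach
the convex functions
\begin{equation}\label{eq:pq}
p=\frac{g-\mu h}{L-\mu},\quad q=\frac{Lh-g}{L-\mu},
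\qquad\text{so that}\qquad h=p+q,\quad g=Lp+\mu q .
\end{equation}
Being convex and differentiable, $p$ and $q$ are continuously differentiable. The
symbol $\sum_u$ denotes a sum over $u\in\{p,q\}$.

We call a sequence \emph{confined} if it lies in a compact subset of $C$. For
$C=\Rn$, as in~\cite{WW}, this just means bounded.

\begin{lemma}\label{lem:confined}
Let $(x_k)$ be confined and let $u:C\to\R$ be convex and differentiable.

(i) If $D_u(x_k,x_{k+1})\to0$ or $D_u(x_{k+1},x_k)\to0$, then
$\nabla u(x_{k+1})-\nabla u(x_k)\to0$.

(ii) If $\nabla h(x_{k+1})-\nabla h(x_k)\to0$, then $x_{k+1}-x_k\to0$.
\end{lemma}
\begin{proof}
By compactness it is enough to look at cluster points of the pairs
$(x_k,x_{k+1})$. If $D_u(x,y)=0$, then $x$ minimizes $D_u(\cdot,y)$, so
$\nabla u(x)=\nabla u(y)$. This gives (i), and (ii) holds because $\nabla h$ is
injective.
\end{proof}

\begin{defn}[\cite{WWKL}]
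A differentiable $g$ has the \emph{generalized concave Kurdyka-\L ojasiewicz (KL)
property} at $\bar x$ if there are a neighborhood $U$ of $\bar x$, a number
$\nu>0$, and a concave, strictly increasing $\varphi:[0,\nu)\to\R_+$ with
$\varphi(0)=\varphi(0+)=0$, such that
\begin{equation}\label{eq:KL}
\varphi'_-\big(g(x)-g(\bar x)\big)\norm{\nabla g(x)}\ge1
\quad\text{whenever }x\in U\text{ and }0<g(x)-g(\bar x)<\nu .
\end{equation}
\end{defn}

\begin{fact}[{\cite[Lemma~4.4]{WWKL}}]\label{fact:KL}
If $g$ is constant on a nonempty compact set $\Omega$ and has this property at
each point of $\Omega$, then~\eqref{eq:KL} holds for $\bar x\in\Omega$ with a
single $\nu$, a single $\varphi$, and a neighborhood $U$ of the whole of $\Omega$.
\end{fact}

The \emph{entropy} is the kernel $h(x)=\sum_i(x_i\log x_i-x_i)$ on
$C=(0,\infty)^n$. Logarithms and quotients of vectors are taken coordinatewise, so
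$\nabla h(x)=\log x$. Our counterexamples use the following entropic analogue of
the squared distance in~\cite[Example~5.4]{WW}.

\begin{lemma}\label{lem:envelope}
Let $h$ be the entropy, and let $Y\subset C$ be a polytope on which $\sum_iy_i$ is
constant. Set $p(x)=\min_{y\in Y}D_h(x,y)$, $q=h-p$ and $g=Lp+\mu q$.

(i) The function $g$ belongs to $\G(h)$, and it is bounded below and coercive.

(ii) If $x\in C$ and $y\in Y$ satisfy $\ip{x/y}{y'-y}\le0$ for all $y'\in Y$, then
$\nabla q(x)=\log y$ and $\nabla p(x)=\log(x/y)$.
\end{lemma}
\begin{proof}
The function $D_h(x,y)=\sum_i(x_i\log(x_i/y_i)-x_i+y_i)$ is jointly convex, so $p$
is convex. Up to a constant, $q(x)=\max_{y\in Y}\ip{x}{\log y}$, so $q$ is convex
and grows at most linearly. For $x\in C$ the function being maximized is strictly
concave, and the inequality in (ii) is its optimality condition. The maximizer $y$
is unique, so Danskin's theorem shows that $q$ is differentiable with
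$\nabla q(x)=\log y$. Finally, $g=Lh-(L-\mu)q$, and $h$ is bounded below and grows
superlinearly.
\end{proof}

\section{The mirror method and its abstract convergence}\label{sec:method}
\subsection{From BiFRB to its mirror form}
With constant parameters, BiFRB~\cite[Algorithm~3.2]{WW} computes
\begin{align*}
y_k&=x_k+\lambda\big(\nabla g(x_{k-1})-\nabla g(x_k)\big),\\
x_{k+1}&\in\argmin_x\big\{\lambda f(x)
+\ip{x}{\lambda\nabla g(x_k)-\alpha(x_k-x_{k-1})}+D_h(x,y_k)\big\}.
\end{align*}
The first line adds gradients to a primal point. This already fails for the
quartic kernel of~\cite{BSTV}.

\begin{example}[BiFRB cycles for every stepsize]\label{ex:bifrb}
Let $\lambda>0$, $\alpha\ge0$ and $h(x)=x^4/4+x^2/2$ on $\R$. Put
$t=\min\{\lambda L,1/2\}$, $f=0$ and $g=(t/\lambda)h$. Then $g\in\G(h)$ is strongly
convex. BiFRB generates $x_k=(-1)^k\xi$ precisely when
\[
E(\xi):=h'\big(\xi-2th'(\xi)\big)+(1-t)h'(\xi)+2\alpha\xi=0 .
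\]
We have $E(0)=0$, $E'(0)=2-3t+2\alpha>0$, and $E(\xi)\sim-8t^3\xi^9$ as
$\xi\to\infty$. Hence $E$ has a positive root, which gives an orbit of period two.
\end{example}

We therefore turn to the mirror form. From now on $h$ is a kernel, $g\in\G(h)$,
and $f:\Rn\to(-\infty,\infty]$ is lsc with $C\cap\dom f\ne\emptyset$.

\begin{algorithm}[mirror method]\label{alg}~

1. Choose $x_{-1},x_0\in C$, $\lambda>0$, $\beta\in\R$ and $\omega\ge0$.

2. For $k\in\N$, set
\begin{align*}
v_k&=(1+\beta)\nabla h(x_k)-\beta\nabla h(x_{k-1})
-\lambda\big((1+\omega)\nabla g(x_k)-\omega\nabla g(x_{k-1})\big),\\
x_{k+1}&\in\argmin_{x\in C}\big\{\lambda f(x)+h(x)-\ip{v_k}{x}\big\}.
\end{align*}
\end{algorithm}

For $\omega=1$ this is the method of~\cite{WTOW}, and it coincides with BiFRB if
$h=\norm{\cdot}^2/2$. For $\omega=0$ it is the mirror heavy-ball method. Our
statements concern infinite sequences generated by the algorithm. If $f=0$, the
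update is $\nabla h(x_{k+1})=v_k$. It is always solvable when $\nabla h(C)=\Rn$,
as for the entropy and for strongly convex kernels on $\Rn$.

The analysis is governed by the polynomials
\begin{equation}\label{eq:chi}
\chi_t(z)=(z-1)(z-\beta)+t\big((1+\omega)z-\omega\big)=z^2-a_tz+b_t,
\end{equation}
where $a_t=1+\beta-(1+\omega)t$ and $b_t=\beta-\omega t$. Note that $\chi_t(1)=t$.
We use the subscript $p$ for $t=\lambda L$ and the subscript $q$ for
$t=\lambda\mu$. Then $a_p\le a_q$, $b_p\le b_q$, and~\eqref{eq:pq} gives
\begin{equation}\label{eq:v}
v_k=\sum_u\big(a_u\nabla u(x_k)-b_u\nabla u(x_{k-1})\big).
\end{equation}

\subsection{The merit function and its parameter rule}
For the rest of this section, $f=0$, $0\le\beta<1$, and $(x_k)$ is generated by
Algorithm~\ref{alg}. We set $x_k=x_{-1}$ for $k<-1$. The update can be written as
\begin{multline}\label{eq:grad}
\lambda\nabla g(x_k)=\nabla h(x_k)-\nabla h(x_{k+1})
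+\beta\big(\nabla h(x_k)-\nabla h(x_{k-1})\big)\\
-\omega\lambda\big(\nabla g(x_k)-\nabla g(x_{k-1})\big).
\end{multline}
For $u\in\{p,q\}$, define
\begin{equation}\label{eq:Gamma}
\Gamma_u(\theta,R)=(a_u-\theta)(1-\theta)R+b_u(R-1).
\end{equation}

\begin{assumption}[parameter rule]\label{ass}
There are numbers $0\le\theta<1\le R$ such that
\[
\chi_p(\theta)\le0,\qquad\chi_q(\theta)\le0,\qquad
\chi_q(R)\ge0,\qquad\Gamma_p(\theta,R)\ge0 .
\]
The rule holds \emph{strictly} if the last two inequalities are strict. In that
case $R>1$, because $\chi_q(1)\le0$.
\end{assumption}

Suppose that the rule holds. Then also $\chi_p(R)\ge\chi_q(R)$ and
$\Gamma_q(\theta,R)\ge\Gamma_p(\theta,R)$. Put
\[
\gamma=\frac{\lambda}{1-\theta},\qquad w^u_0=a_u-\theta,\qquad
w^u_j=-\chi_u(\theta)\,\theta^{j-1}\quad(j\ge1).
\]
We have $w_1^u=\theta w_0^u-b_u$, and hence
\begin{equation}\label{eq:Gammaw}
\Gamma_u(\theta,R)=w_0^u(R-\theta)-w_1^u(R-1).
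\end{equation}
It follows that \emph{all the weights $w_j^u$ are nonnegative}. Dividing $\chi_u$
by $z-\theta$ gives
\begin{equation}\label{eq:gen}
z-\sum_{j\ge0}w_j^uz^{-j}=\frac{\chi_u(z)}{z-\theta}\qquad(z>\theta).
\end{equation}
At $z=1$ this says that
\begin{equation}\label{eq:mass}
\sum_{j\ge0}w_j^p=1-\gamma L,\qquad\sum_{j\ge0}w_j^q=1-\gamma\mu .
\end{equation}
For $k\ge-1$, define a residual, a model, and its value by
\begin{align*}
e_k&=\nabla h(x_{k+1})-\sum_u\sum_{j\ge0}w_j^u\nabla u(x_{k-j}),\\
\Psi_k(x)&=\gamma g(x)+\sum_u\sum_{j\ge0}w_j^uD_u(x,x_{k-j})-\ip{e_k}{x},
\qquad V_k=\Psi_k(x_{k+1}).
\end{align*}

\begin{lemma}\label{lem:model}
Under Assumption~\ref{ass}, for all $k\ge-1$ and $x\in C$ we have
$e_k=\theta^{k+1}e_{-1}$ and
\begin{gather}
\Psi_k(x)=V_k+D_h(x,x_{k+1}),\label{eq:model}\\
V_k\ge\gamma g(x_{k+1})-\theta^{k+1}\norm{e_{-1}}\norm{x_{k+1}}.\label{eq:lower}
\end{gather}
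\end{lemma}
\begin{proof}
The weights satisfy $w_0^u+\theta=a_u$, $w_1^u-\theta w_0^u=-b_u$, and
$w_{j+1}^u=\theta w_j^u$ for $j\ge1$. By~\eqref{eq:v},
$e_k-\theta e_{k-1}=\nabla h(x_{k+1})-v_k=0$ for $k\in\N$. Next, \eqref{eq:pq}
and~\eqref{eq:mass} show that $\Psi_k-h$ is affine, and the definition of $e_k$
gives $\nabla\Psi_k(x_{k+1})=0$. This proves~\eqref{eq:model}. Finally,
\eqref{eq:lower} holds because the weights are nonnegative and $p,q$ are convex.
\end{proof}

\begin{defn}\label{def:merit}
Let $I\in\N$. If $R>1$ and $(x_k)$ is confined, we also allow $I=\infty$. Let
$\pi_i=\pi_0R^{-i}$ for $0\le i\le I$ and $\pi_i=0$ for $i>I$, with $\pi_0$ chosen
so that $\sum_i\pi_i=1$. The \emph{merit function with horizon $I$} is
\[
W_m=\sum_{i\ge0}\bar\pi_iV_{m+i}\quad(m\ge-1),
\qquad\text{where }\bar\pi_i=\sum_{l\ge i}\pi_l .
\]
\end{defn}
For a confined sequence, the numbers $V_k$ and $D_u(x_k,x_l)$ are uniformly
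bounded. So when $I=\infty$, the sequence $(W_m)$ is bounded and the series in the
next proof converge absolutely.

\begin{lemma}\label{lem:descent}
Under Assumption~\ref{ass}, for all $m\in\N$,
\begin{equation}\label{eq:descent}
W_m\le W_{m-1}-\eta D_h(x_m,x_{m+1})-\sum_u\eta_uD_u(x_m,x_{m-1})
+\theta^m\norm{e_{-1}}\norm{x_m},
\end{equation}
where
\[
\eta=\frac{\pi_0\,\chi_q(R)}{R(R-\theta)},\qquad
\eta_u=w_0^u-w_1^u\sum_{i\ge0}\pi_i\theta^i .
\]
If $R>1$, then $\eta_u\to\Gamma_u(\theta,R)/(R-\theta)$ as $I\to\infty$, and
$\eta_u$ equals this limit for $I=\infty$.
\end{lemma}
\begin{proof}
Fix $m$ and put $d^u_l=D_u(x_m,x_{m+l})\ge0$ for $l\in\Z$. Note that $d_0^u=0$.
Evaluating~\eqref{eq:model} at $x=x_m$ gives, for $i\ge-1$,
\begin{equation}\label{eq:Vmi}
V_{m+i}=\gamma g(x_m)-\ip{e_{m+i}}{x_m}
+\sum_u\Big(\sum_{j\ge0}w_j^ud^u_{i-j}-d^u_{i+1}\Big).
\end{equation}
Since $\bar\pi_0=1$, we have $W_m-W_{m-1}=\sum_{i\ge0}\pi_iV_{m+i}-V_{m-1}$. When
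we substitute~\eqref{eq:Vmi}, the terms $\gamma g(x_m)$ cancel, and we obtain
\[
W_m-W_{m-1}=\theta^m\Big(1-\sum_i\pi_i\theta^{i+1}\Big)\ip{e_{-1}}{x_m}
+\sum_u\sum_{l\ge1}\big(\kappa_l^ud_l^u+\kappa^u_{-l}d^u_{-l}\big)
\]
with
\[
\kappa_l^u=\sum_{j\ge0}\pi_{l+j}w_j^u-\pi_{l-1},\qquad
\kappa^u_{-l}=\sum_{i\ge0}\pi_iw^u_{i+l}-w^u_{l-1}.
\]
For $l\ge1$, the bound $\pi_{l+j}\le\pi_{l-1}R^{-j-1}$ and~\eqref{eq:gen} yield
\[
\kappa_l^u\le-\pi_{l-1}\frac{\chi_u(R)}{R(R-\theta)}\le0 .
\]
In particular, $\kappa_1^u\le-\eta$. For $l\ge2$ we have $\kappa^u_{-l}\le0$,
because $w_1^u\ge w_2^u\ge\cdots$. Finally, $\kappa^u_{-1}=-\eta_u$. This
proves~\eqref{eq:descent}. The last claim follows from~\eqref{eq:Gammaw}, since
$\sum_i\pi_i\theta^i$ tends to $(R-1)/(R-\theta)$ and equals it for $I=\infty$.
\end{proof}

Whenever Assumption~\ref{ass} holds strictly, we fix a finite horizon $I$ for
which $\eta_p$ and $\eta_q$ are positive. Then $\eta>0$ as well.

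\subsection{Abstract subsequential and function value convergence}
\begin{theorem}\label{thm:abstract}
Suppose that Assumption~\ref{ass} holds strictly.

(i) If $(x_k)$ is bounded and $\inf_kg(x_k)>-\infty$, then $(W_m)$ converges and
$\sum_kD_h(x_k,x_{k+1})<\infty$.

(ii) If $(x_k)$ is confined, then $x_{k+1}-x_k\to0$ and $\nabla g(x_k)\to0$.

(iii) If $g-\varepsilon\norm{\cdot}$ is bounded below on $C$ for some
$\varepsilon>0$, then $(x_k)$ is bounded.
\end{theorem}
\begin{proof}
(i) By~\eqref{eq:lower}, $(W_m)$ is bounded below. The last term
in~\eqref{eq:descent} is summable, and both claims follow.

(ii) Statement (i) and Lemma~\ref{lem:confined} give $x_{k+1}-x_k\to0$. Now
use~\eqref{eq:grad} and the uniform continuity of $\nabla h$ and $\nabla g$ on
compact subsets of $C$.

(iii) After adding a constant to $g$, we may assume that
$g\ge\varepsilon\norm{\cdot}$. Put $\varepsilon'=\gamma\varepsilon/2$.
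By~\eqref{eq:lower}, $V_k\ge\varepsilon'\norm{x_{k+1}}$ for large $k$. Hence
$W_{m-1}\ge V_{m-1}\ge\varepsilon'\norm{x_m}$ for large $m$,
and~\eqref{eq:descent} gives
$W_m\le(1+\theta^m\norm{e_{-1}}/\varepsilon')W_{m-1}$. So $(W_m)$ is bounded, and
so is $(x_m)$.
\end{proof}

For convex objectives the nonstrict rule already yields a rate.

\begin{proposition}\label{prop:convex}
Let $\mu=0$, let Assumption~\ref{ass} hold, and let $(x_k)$ be bounded. Then for
every $\bar x\in C$,
\[
\sup_{K\in\N}\ \sum_{k=0}^K\Big(\gamma\big(g(x_{k+1})-g(\bar x)\big)
+w_0^qD_q(x_{k+1},x_k)\Big)<\infty .
\]
In particular, $g\big(\frac1K\sum_{k=1}^Kx_k\big)\le g(\bar x)+O(1/K)$.
\end{proposition}
\begin{proof}
Put $\rho_k^u=D_u(\bar x,x_k)\ge0$. By~\eqref{eq:mass}, $\sum_jw_j^u\le1$. So
\eqref{eq:model} at $x=\bar x$ shows that the $k$th summand is at most
\[
\sum_u\sum_{j\ge0}w_j^u\big(\rho^u_{k-j}-\rho^u_{k+1}\big)
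+\ip{e_k}{x_{k+1}-\bar x}.
\]
The last term is summable in $k$. Moreover,
$\sum_{k=0}^K(\rho^u_{k-j}-\rho^u_{k+1})\le(j+1)\max\{\rho_0^u,\rho^u_{-1}\}$, and
$\sum_j(j+1)w_j^u<\infty$. The final claim follows from the convexity of $g$.
\end{proof}

\subsection{Abstract sequential convergence}
We adapt the usual KL argument~\cite{ABS,WW} to a merit function that involves
both past and future iterates. The KL property is imposed on $g$ itself.

\begin{theorem}[finite length]\label{thm:length}
Suppose that Assumption~\ref{ass} holds strictly and that $(x_k)$ is confined.
Suppose also that on compact convex subsets of $C$, the kernel is strongly convex
and $\nabla h,\nabla g$ are Lipschitz. If $g$ has the generalized concave KL
property at each cluster point of $(x_k)$, then
$\sum_k\norm{x_{k+1}-x_k}<\infty$, and $(x_k)$ converges to a stationary point
of $g$.
\end{theorem}
\begin{proof}
Let $\ell_k=\norm{x_{k+1}-x_k}$, which is zero for $k<-1$. Fix
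$\tau\in(\sqrt\theta,1)$ and set
\[
G_m=\tau^m+\sum_{j\ge0}\tau^j\ell_{m+I-j}.
\]
By Theorem~\ref{thm:abstract}(ii), $\ell_k\to0$, and so $G_m\to0$. Below,
$K_1,K_2,K_3$ are positive constants independent of $m$.

Let $m\le k\le m+I$. The triangle inequality gives
$\norm{x_k-x_{k-1-j}}\le\tau^{-(I+1+j)}G_m$ for $j\ge0$. On the closed convex hull
of the sequence, $0\le D_u(x,y)\le D_h(x,y)=O(\norm{x-y}^2)$. Also
$\sum_jw_j^u\tau^{-2j}<\infty$ and $\theta^m\le G_m^2$. The definition of
$V_{k-1}$ and~\eqref{eq:grad} therefore give
\begin{equation}\label{eq:local}
|V_{k-1}-\gamma g(x_k)|\le K_1G_m^2,\qquad\norm{\nabla g(x_k)}\le K_1G_m
\qquad(m\le k\le m+I).
\end{equation}
Since $(W_m)$ converges and $g(x_{k+1})-g(x_k)\to0$, it follows that $g(x_k)$
tends to some $g^*$, with $\lim W_m=\gamma g^*\sum_i\bar\pi_i$.

Let $T_m=\sum_{k\ge m}\ell_k^2$. Summing~\eqref{eq:descent} from $m$ on, and using
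strong convexity and~\eqref{eq:local}, we get
\[
T_m\le K_2\max\Big\{G_m^2,\ \max_{m\le k\le m+I}\big(g(x_k)-g^*\big)\Big\}.
\]
We may assume that $T_m>0$ for all $m$. Let $\varphi$ be given by
Fact~\ref{fact:KL} for the set of cluster points, and put
$\psi(T)=\sqrt T+\varphi(T/K_2)$. Let $m$ be large. If $T_m\le K_2G_m^2$, then
$\psi'_-(T_m)\ge1/(2\sqrt{K_2}\,G_m)$. Otherwise $T_m/K_2\le g(x_k)-g^*$ for some
$k\in[m,m+I]$, and concavity, \eqref{eq:KL} and~\eqref{eq:local} give
$\psi'_-(T_m)\ge1/(K_1K_2G_m)$. In both cases, as $\psi$ is concave,
\[
\ell_m^2=T_m-T_{m+1}\le K_3G_m\big(\psi(T_m)-\psi(T_{m+1})\big).
\]
Hence, for all $m$ from some $m_0$ on,
\[
\ell_m\le\frac{1-\tau}2\,G_m
+\frac{K_3}{2(1-\tau)}\big(\psi(T_m)-\psi(T_{m+1})\big).
\]
We have $(1-\tau)\sum_{m=m_0}^MG_m\le1+\sum_{k\le M+I}\ell_k$, and $(\ell_k)$ is
bounded. Summing therefore gives
$\sum_{m=m_0}^M\ell_m\le\frac12\sum_{m=m_0}^M\ell_m+O(1)$ as $M\to\infty$. So the
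length is finite. The limit is stationary by Theorem~\ref{thm:abstract}(ii).
\end{proof}

\section{Periodic orbits for the entropy}\label{sec:cycles}
In this section $\beta\in\R$. For a real sequence $s=(s_j)_{j\in\Z}$, let
\[
(\A_ts)_j=s_j-a_ts_{j-1}+b_ts_{j-2}.
\]
These operators commute with each other. As before, $\A_p$ and $\A_q$ correspond
to $t=\lambda L$ and $t=\lambda\mu$. We call an $N$-periodic sequence $s$
\emph{peaked} if $s_0>s_j$ for all $j\not\equiv0\pmod N$. The next lemma turns
peaked scalar sequences into an orbit of the algorithm.

\begin{lemma}\label{lem:lift}
Let $N\ge2$, let $P,Q$ be peaked $N$-periodic sequences, and put
$Z=-\A_pP-\A_qQ$. Let $h$ be the entropy on $C=(0,\infty)^N$. Then there are a
function $g$ as in Lemma~\ref{lem:envelope} and a nonconstant $N$-periodic
sequence $(x_k)$ in $C$ with the following properties.

(i) If $Z=0$, then Algorithm~\ref{alg} with $f=0$ generates $(x_k)$. If also
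$|\beta|<1$, then no $x_k$ is a stationary point of $g$.

(ii) If $Z$ is peaked, then Algorithm~\ref{alg} with $f=\delta_X$ generates
$(x_k)$, where $X=\conv\{x_1,\dots,x_N\}$. If also $\mu=0$, then no $x_k$
minimizes $g$ on $X$.
\end{lemma}
\begin{proof}
Index the coordinates by $i\in\Z/N\Z$. For a large $M>0$, define
\[
x_k=\big(e^{M(P_{k+i}+Q_{k+i})}\big)_i,\qquad y_k=\big(e^{MQ_{k+i}}\big)_i,
\qquad Y=\conv\{y_1,\dots,y_N\}.
\]
The sequence $(x_k)$ is nonconstant because $P+Q$ is peaked. All the $y_k$ have
the same coordinate sum, so Lemma~\ref{lem:envelope} provides $p$, $q$ and $g$.

Choose $\varepsilon>0$ with $P_j\le P_0-\varepsilon$ and $Q_j\le Q_0-\varepsilon$
for $j\not\equiv0$. If $l\not\equiv k$, the indices $i$ and $i+l-k$ cannot both be
$0$ modulo $N$. So, once $Ne^{-M\varepsilon}\le1$,
\[
\ip{x_k/y_k}{y_l}=\sum_ie^{M(P_i+Q_{i+l-k})}\le Ne^{M(P_0+Q_0-\varepsilon)}
\le e^{M(P_0+Q_0)}\le\ip{x_k/y_k}{y_k}.
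\]
Lemma~\ref{lem:envelope}(ii) now gives $\nabla p(x_k)=M(P_{k+i})_i$ and
$\nabla q(x_k)=M(Q_{k+i})_i$. By~\eqref{eq:v},
\begin{equation}\label{eq:normal}
v_{k-1}-\nabla h(x_k)=M(Z_{k+i})_i .
\end{equation}

(i) If $Z=0$, then~\eqref{eq:normal} is the update for $f=0$. If $\nabla g$
vanishes at one $x_k$, then $LP+\mu Q=0$, so it vanishes at all of them. The
differences $\nabla h(x_{k+1})-\nabla h(x_k)$ are then multiplied by $\beta$ at
each step. For $|\beta|<1$, this is impossible on a nonconstant periodic orbit.

(ii) For every $N$-periodic sequence $s$,
\[
e^{-M(P_0+Q_0)}\ip{(s_{k+i})_i}{x_l}\longrightarrow s_{k-l}
\qquad\text{as }M\to\infty .
\]
If $s$ is peaked and $M$ is large, then $\ip{(s_{k+i})_i}{x_l-x_k}<0$ for all
$l\not\equiv k$. With $s=Z$, this shows that the vector in~\eqref{eq:normal} lies
in $N_X(x_k)$. So $x_k$ is the unique minimizer of $h-\ip{v_{k-1}}{\cdot}$ on $X$.
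With $s=P$, it shows that $x_k$ does not minimize $p$ on $X$. When $\mu=0$ we have
$g=Lp$, which completes the proof.
\end{proof}

For $f=0$, the existence of $P$ and $Q$ is decided by a separation argument.

\begin{lemma}\label{lem:alt}
At least one of the following holds.

(i) For some $N\ge2$ there are peaked $N$-periodic sequences $P,Q$ with
$\A_pP+\A_qQ=0$.

(ii) There is a nonzero $s\in\ell^1(\Z)$ such that, for all
$t\in[\lambda\mu,\lambda L]$,
\begin{equation}\label{eq:dual}
(\A_ts)_j\le0\quad(j\ne0),\qquad t\sum_js_j\ge0 .
\end{equation}
\end{lemma}
\begin{proof}
In the Banach space $c_0(\Z)$, the set
$\mathcal U=\{y:y_0>\sup_{j\ne0}y_j\}$ is nonempty, open and convex. Consider the
subspace
\[
\mathcal E=\{(\A_qy,-\A_py):y\text{ has finite support}\}.
\]
Each $(P,Q)\in\mathcal E$ satisfies $\A_pP+\A_qQ=0$. Suppose that such a pair lies
in $\mathcal U\times\mathcal U$. Then $P_0,Q_0>0$, and for large $N$ the
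periodizations $\sum_lP_{j+lN}$ and $\sum_lQ_{j+lN}$ are peaked. They satisfy the
same recurrence, so (i) holds.

Otherwise, the Hahn--Banach theorem gives a nonzero continuous linear functional
that vanishes on $\mathcal E$ and is nonnegative on
$\overline{\mathcal U}\times\overline{\mathcal U}$. Write it as
\[
(P,Q)\mapsto\sum_j\big(m^p_jP_{-j}+m^q_jQ_{-j}\big),
\qquad m^p,m^q\in\ell^1(\Z).
\]
Vanishing on $\mathcal E$ means that $\A_qm^p=\A_pm^q$. The closure
$\overline{\mathcal U}$ contains $0$, the negative of the $j$th unit sequence for
each $j\ne0$, and the sequences equal to $1$ on $[-K,K]$ and to $0$ elsewhere.
Hence $m^u_j\le0$ for $j\ne0$, and $\sum_jm_j^u\ge0$.

The operator $\mathcal B=\A_p-\A_q$ is given by
$(\mathcal By)_j=\lambda(L-\mu)((1+\omega)y_{j-1}-\omega y_{j-2})$. It is
invertible on $\ell^1(\Z)$ by a Neumann series. Let
$s=\mathcal B^{-1}(m^p-m^q)$. Then
\[
\mathcal B\A_ps=\A_pm^p-\A_pm^q=\A_pm^p-\A_qm^p=\mathcal Bm^p .
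\]
Thus $\A_ps=m^p$ and $\A_qs=m^p-\mathcal Bs=m^q$, and in particular $s\ne0$. Since
$\sum_j(\A_ts)_j=t\sum_js_j$, this proves~\eqref{eq:dual} at the two ends of the
interval. The inequalities are affine in $t$, so they hold in between.
\end{proof}

\section{Exact stepsize rules}\label{sec:stepsize}
\subsection{Smooth case}
Let $0\le\beta<1$ and put $\bar\beta=\omega/(1+\omega)$. For $t<0$ we have
$\chi_t(0)\ge0>\chi_t(1)$, while $\chi_0$ has the roots $\beta$ and $1$. So for
every $t\le0$, the polynomial $\chi_t$ has one root in $[0,1)$ and one in
$[1,\infty)$. Denote the roots of $\chi_q$ by $r_-<r_+$. Then $r_+=1$ if and only
if $\mu=0$.

\begin{theorem}[exact range for smooth problems]\label{thm:smooth}
Let $f=0$, $\mu\le0<L$, $\lambda>0$, $\omega\ge0$ and $0\le\beta<1$. The following
are equivalent.

(i) One of these two conditions holds:
\begin{align}
&\beta>\bar\beta\quad\text{and}\quad
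\lambda L\le\bigg(\frac{1-\sqrt{(1+\omega)\beta-\omega}}{1+\omega}\bigg)^2;
\tag{A}\label{eq:A}\\
&\beta\le\bar\beta\quad\text{and}\quad
\lambda(L-\mu)\big[(1+\omega)r_+(1-r_-)+\omega(r_+-1)\big]\le r_+(r_+-r_-).
\tag{B}\label{eq:B}
\end{align}

(ii) For every dimension, every kernel $h$ and every $g\in\G(h)$, each confined
sequence generated by Algorithm~\ref{alg} satisfies $x_{k+1}-x_k\to0$ and
$\nabla g(x_k)\to0$.

(iii) For the entropy in every dimension and every $g$ as in
Lemma~\ref{lem:envelope}, Algorithm~\ref{alg} has no nonconstant periodic orbit.

\noindent Moreover, (i) implies Assumption~\ref{ass}. Under~\eqref{eq:A}, and
under~\eqref{eq:B} with a strict stepsize inequality, that assumption holds
strictly.
\end{theorem}
\begin{proof}
We first restate the two conditions. Suppose that $\beta>\bar\beta$, and put
$c=(1+\omega)\beta-\omega\in(0,1)$. With $y=(1+\omega)z-\omega$, we have
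\[
\frac{\chi_p(z)}y=\lambda L-\frac{1+c-y-c/y}{(1+\omega)^2}\qquad(z\ge\beta).
\]
Here $y$ ranges over $[c,\infty)$, and the right side is smallest at $y=\sqrt c$.
So~\eqref{eq:A} holds if and only if $\chi_p$ has a root in $[\beta,\infty)$. Next,
\[
a_p-r_-=r_+-(1+\omega)\lambda(L-\mu),\qquad b_p=r_-r_+-\omega\lambda(L-\mu).
\]
Substituting in~\eqref{eq:Gamma} shows that $\Gamma_p(r_-,r_+)$ is the right side
minus the left side of the stepsize inequality in~\eqref{eq:B}. We shall also use
\begin{equation}\label{eq:pivot}
\chi_p(z)-\chi_q(z)=\lambda(L-\mu)(1+\omega)(z-\bar\beta),\qquad
\chi_t(\bar\beta)=(1-\bar\beta)(\beta-\bar\beta).
\end{equation}

(i)$\Rightarrow$(ii). Assume~\eqref{eq:A}. As $\chi_p$ is positive at $\beta$ and
on $[1,\infty)$, both of its roots lie in $(\beta,1)$. Let $\theta$ be one of them
and let $R>r_+$. Then $\chi_q(\theta)\le\chi_p(\theta)=0$ by~\eqref{eq:pivot}, and
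$\chi_q(R)>0$. The other root $a_p-\theta$ and the product of the roots $b_p$ are
positive, so $\Gamma_p(\theta,R)>0$. Thus Assumption~\ref{ass} holds strictly.

Assume~\eqref{eq:B}. By~\eqref{eq:pivot}, $\chi_q(\bar\beta)\le0$. Hence
$r_-\le\bar\beta$, and so $\chi_p(r_-)\le0$. Thus Assumption~\ref{ass} holds with
$\theta=r_-$ and $R=r_+$. If $\Gamma_p(r_-,r_+)>0$, it holds strictly after a small
increase of $R$. In all strict cases, Theorem~\ref{thm:abstract}(ii) gives (ii).

It remains to treat~\eqref{eq:B} with $\Gamma_p(r_-,r_+)=0$. Take $\theta=r_-$ and
$R=r_+$, so that $w_0^q=r_+$ and $w_j^q=0$ for $j\ge1$. Let $(x_k)$ be confined.
We claim that $\sum_kD_q(x_{k+1},x_k)<\infty$. If $\mu<0$, this follows from
Lemma~\ref{lem:descent} with $I=\infty$, where $\eta=\eta_p=0$ and $\eta_q=r_+$.
If $\mu=0$, it follows from Proposition~\ref{prop:convex}, with $\bar x$ a
minimizer of $g$ over the closure of the sequence. By
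Lemma~\ref{lem:confined}(i), $\nabla q(x_{k+1})-\nabla q(x_k)\to0$. The definition
of $e_k$ reads
\[
\nabla p(x_{k+1})=\sum_{j\ge0}w_j^p\nabla p(x_{k-j})
+r_+\nabla q(x_k)-\nabla q(x_{k+1})+e_k .
\]
Subtract two consecutive equations. The finite number
$\Lambda=\limsup_k\norm{\nabla p(x_{k+1})-\nabla p(x_k)}$ then satisfies
$\Lambda\le(1-\gamma L)\Lambda$, by~\eqref{eq:mass}. So $\Lambda=0$, and
$\nabla h(x_{k+1})-\nabla h(x_k)\to0$. Lemma~\ref{lem:confined}(ii)
and~\eqref{eq:grad} now give (ii).

(ii)$\Rightarrow$(iii). A periodic orbit is confined, and its steps tend to zero
only if it is constant.

(iii)$\Rightarrow$(i). By Lemmas~\ref{lem:lift} and~\ref{lem:alt}, there is a
nonzero $s\in\ell^1(\Z)$ satisfying~\eqref{eq:dual}. Let $t\in\{0,\lambda\mu\}$,
and let $0\le z_-<1\le z_+$ be the roots of $\chi_t$. We claim that
\begin{equation}\label{eq:tails}
s_j\ge z_-s_{j-1}\quad(j\ge0),\qquad s_j\le z_+s_{j-1}\quad(j<0).
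\end{equation}
Indeed, put $\sigma_j^\pm=s_j-z_\pm s_{j-1}$. Both sequences tend to zero as
$|j|\to\infty$, and
\[
(\A_ts)_j=\sigma^-_j-z_+\sigma^-_{j-1}=\sigma^+_j-z_-\sigma^+_{j-1}.
\]
If $\sigma_j^-<0$ for some $j\ge0$, then~\eqref{eq:dual} gives
$\sigma^-_{j+i}\le z_+^i\sigma_j^-\le\sigma_j^-$ for all $i\ge0$, which is
impossible. For $j<0$, it gives $\sigma_j^+\le z_-^i\sigma^+_{j-i}\to0$ as
$i\to\infty$. This proves~\eqref{eq:tails}.

For $t=0$ we have $z_+=1$, so~\eqref{eq:tails} implies $s_j\le0$ for all $j<0$.
Taking $t=\lambda L$ in~\eqref{eq:dual} gives $\sum_js_j\ge0$. As $s\ne0$, there is
a smallest index $J$ with $s_J>0$, and $J\ge0$.

Case 1: $\beta>\bar\beta$. By~\eqref{eq:tails} with $t=0$, for all $j\ge J$ we have
$s_j>0$ and $z_j:=s_{j+1}/s_j\ge\beta>0$. Dividing the inequality
$(\A_ps)_{j+2}\le0$ by $s_{j+1}$ gives
\[
z_{j+1}\le a_p-\frac{b_p}{z_j}=z_j-\frac{\chi_p(z_j)}{z_j}.
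\]
If~\eqref{eq:A} failed, then $\chi_p(z)/z$ would have a positive infimum on
$[\beta,\infty)$. This would force $z_j\to-\infty$, a contradiction.

Case 2: $\beta\le\bar\beta$. We must show that $\Gamma_p(r_-,r_+)\ge0$. As above,
$r_-\le\bar\beta$. By~\eqref{eq:pivot}, $\chi_p(\bar\beta)\le0$, that is,
$\bar\beta(a_p-\bar\beta)\ge b_p$. If $b_p>0$, then $a_p>\bar\beta\ge r_-$, and the
claim is clear from~\eqref{eq:Gamma}. So let $b_p\le0$. Combining
$(\A_ps)_{J+1}\le0$ with $s_{J+1}\ge r_-s_J$ gives
\begin{equation}\label{eq:J}
(a_p-r_-)s_J\ge b_ps_{J-1}\ge0 .
\end{equation}
Hence $a_p\ge r_-\ge0$, which proves the claim if $r_+=1$. Let $r_+>1$. Then
$\mu<0$, so $\sum_js_j=0$ by~\eqref{eq:dual}. Also $J=0$, since for $J\ge1$ we
would have $s_J\le a_ps_{J-1}-b_ps_{J-2}\le0$. By~\eqref{eq:tails} with
$t=\lambda\mu$, we have $s_j\ge r_-^js_0$ and $s_{-1-j}\ge r_+^{-j}s_{-1}$ for
$j\ge0$. Therefore
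\[
0=\sum_js_j\ge\frac{s_0}{1-r_-}+\frac{r_+s_{-1}}{r_+-1},
\qquad\text{that is,}\qquad s_{-1}\le-\frac{r_+-1}{r_+(1-r_-)}\,s_0 .
\]
Insert this in~\eqref{eq:J}, recalling that $b_p\le0<s_0$. The result is
$\Gamma_p(r_-,r_+)\ge0$.
\end{proof}

Call $(\lambda,\beta)$ \emph{admissible} if the statements of
Theorem~\ref{thm:smooth} hold. We now work out the main special cases.

\begin{corollary}[mirror heavy-ball method]
Let $\omega=0$ and $0\le\beta<1$. For every $\mu\le0$, the pair $(\lambda,\beta)$
is admissible if and only if $\sqrt{\lambda L}+\sqrt\beta\le1$.
\end{corollary}
\begin{proof}
For $\beta>0$ this is~\eqref{eq:A}. For $\beta=0$ we have $r_-=0$ and
$r_+=1-\lambda\mu$, so~\eqref{eq:B} becomes $\lambda L\le1$.
\end{proof}

\begin{corollary}[mirror forward-reflected-backward method]\label{cor:frb}
Let $\omega=1$, and let $t_*\approx0.3239$ be the real root of
$16t^3-8t^2+4t=1$.

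(i) If $1/2<\beta<1$, then $(\lambda,\beta)$ is admissible if and only if
$\lambda L\le(1-\sqrt{2\beta-1})^2/4$. In particular, no stepsize is admissible
for all $\beta\in[0,1)$.

(ii) If $\mu=0$ and $0\le\beta\le1/2$, then $(\lambda,\beta)$ is admissible if and
only if $\lambda L\le1/2$.

(iii) If $\mu=-L$, then $(\lambda,0)$ is admissible if and only if
$\lambda L\le t_*$. In that case $(\lambda,\beta)$ is admissible for all
$\beta\in[0,1/2]$.
\end{corollary}
\begin{proof}
Statement (i) is~\eqref{eq:A}, and (ii) is~\eqref{eq:B} with $r_-=\beta$ and
$r_+=1$.

(iii) Let $t=\lambda L$ and $0\le\beta\le1/2$. Then $r_-+r_+=1+\beta+2t$ and
$r_-r_+=\beta+t$, so $d:=r_+-r_-=\sqrt{(\beta+2t-1)^2+4t}$. Substitution gives
\[
S(\beta,t):=2\Gamma_p(r_-,r_+)=(1+\beta-4t)\,d+(1-\beta)^2-2t(1-3\beta).
\]
If $t\le1/4$, then $S(\beta,t)>0$, because $1-3\beta\le(1-\beta)^2$. If $t\ge1/2$,
then $S(0,t)<0$. For $1/4<t<1/2$, the inequality $S(0,t)\ge0$ reads
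$(4t-1)\sqrt{1+4t^2}\le1-2t$. After squaring, it becomes $16t^3-8t^2+4t\le1$. This
cubic is increasing, and $1/4<t_*<1/3$. The first claim follows. Finally, for
$1/4\le t\le1/3$ we have $d\ge1$, $|1+\beta-4t|\le1/2$ and $|\beta+2t-1|\le1/2$.
Hence
\[
\frac{\partial S}{\partial\beta}
=d+\frac{(1+\beta-4t)(\beta+2t-1)}d-2(1-\beta)+6t\ge1-\frac14-2+\frac32>0,
\]
which proves the second claim.
\end{proof}

\begin{remark}
(i) (The role of the reflection) For convex objectives and $\omega=1$, inertia up
to $1/2$ does not reduce the stepsize at all. As $\beta$ passes $1/2$, the largest
admissible value of $\lambda L$ jumps from $1/2$ to below $1/4$. It is asymptotic
to $(1-\beta)^2/4$ as $\beta\to1$.

(ii) (The boundary of the orthant is not the cause) For inadmissible parameters,
cycles also occur for some strongly convex kernel on $\R^N$ with Lipschitz
gradient. A consequence of~\cite[Theorem~4]{THG} is that finitely many points,
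gradients and values satisfying all subgradient inequalities strictly can be
interpolated by a strongly convex function with Lipschitz gradient. The proof of
Theorem~\ref{thm:smooth} supplies $P,Q$ as in Lemma~\ref{lem:alt}(i). Let $x_k$ be
the unit vector with index $-k$ modulo $N$. Prescribe $p(x_k)=q(x_k)=0$,
$\nabla p(x_k)=(P_{k+i})_i$ and $\nabla q(x_k)=(Q_{k+i})_i$. The strict
inequalities say exactly that $P$ and $Q$ are peaked. Then $h=p+q$ and
$g=Lp+\mu q$ give the cycle. Adding a large multiple of
$\dist^2(\cdot,\conv\{x_1,\dots,x_N\})$ to $p$ makes $g$ coercive.
\end{remark}

\subsection{Composite case}
A nonsmooth term shrinks the range drastically. In the next theorem, the
implication (i)$\Rightarrow$(ii) for $\omega=1$ is due to Wang, Themelis, Ou and
Wang~\cite[Theorem~3.6(A)]{WTOW}, and we include a short proof for completeness.
The two-point example at the end is of a standard kind. The new part is the
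necessity of $\beta\le\omega\lambda\mu$.

\begin{theorem}[exact range for composite problems]\label{thm:composite}
Let $\mu\le0<L$, $\lambda>0$, $\omega\ge0$ and $\beta\in\R$. The following are
equivalent.

(i) $\beta\le\omega\lambda\mu$ and $(1+2\omega)\lambda L<1+2\beta$.

(ii) For every dimension, every kernel $h$, every $g\in\G(h)$ and every $f$ with
$\inf_CF>-\infty$, each sequence generated by Algorithm~\ref{alg} satisfies
$\sum_kD_h(x_{k+1},x_k)<\infty$.

(iii) No such problem with the entropy kernel has a nonconstant periodic orbit.

\noindent More precisely, if $\beta>\omega\lambda\mu$, then such an orbit exists,
with $f$ the indicator of a polytope, in every dimension
\[
N>4+\frac{2-\lambda\mu}{\beta-\omega\lambda\mu}.
\]
For $\mu=0$ this problem is convex, and no point of the orbit solves it.
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii). We have $b_p\le b_q\le0$. So the function
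$\xi=\omega\lambda g-\beta h=-b_pp-b_qq$ satisfies $0\le D_\xi\le|b_p|D_h$. Write
$D_k=D_h(x_k,x_{k-1})$. For $k\ge1$, compare $x_{k+1}$ with $x_k$ in the
subproblem, and then use $D_g\le LD_h$ and~\eqref{eq:three}:
\begin{align*}
\lambda F(x_{k+1})&\le\lambda F(x_k)-(1-\lambda L)D_{k+1}
-\ip{\nabla\xi(x_k)-\nabla\xi(x_{k-1})}{x_{k+1}-x_k}\\
&\le\lambda F(x_k)-(1-\lambda L-|b_p|)D_{k+1}+|b_p|D_k .
\end{align*}
Since $1-\lambda L-2|b_p|=1+2\beta-(1+2\omega)\lambda L>0$, summing gives (ii).

(ii)$\Rightarrow$(iii) holds because $h$ is strictly convex.

(iii)$\Rightarrow$(i). Suppose first that $b_q=\beta-\omega\lambda\mu>0$, and take
$N$ as in the statement. Let $Q$ be the $N$-periodic sequence with $Q_j=-|j|$ for
$-1\le j\le N-2$. It is peaked. Its differences $\Delta_j=Q_j-Q_{j-1}$ are
$\Delta_{-1}=N-3$, $\Delta_0=1$, and $\Delta_j=-1$ for $1\le j\le N-2$. As
$a_q=1+b_q-\lambda\mu$, we have
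\[
-(\A_qQ)_j=-\Delta_j+b_q\Delta_{j-1}-\lambda\mu Q_{j-1}.
\]
The last term is nonpositive, so the right side is at most $1+b_q$ for
$j\not\equiv0$. For $j=0$ it equals $b_q(N-3)-1+\lambda\mu$, which exceeds $1+b_q$
by the choice of $N$. Thus $-\A_qQ$ is peaked. For small $\varepsilon>0$ and
$P=\varepsilon Q$, the sequence $Z=-\A_pP-\A_qQ$ is still peaked.
Lemma~\ref{lem:lift}(ii) gives the orbit and proves the last part of the theorem.

Suppose next that $a_p+b_p=1+2\beta-(1+2\omega)\lambda L\le0$. Take $g=Lh$ and two
distinct points $x,y\in C$, and put
\[
v_x=a_p\nabla h(x)-b_p\nabla h(y),\qquad v_y=a_p\nabla h(y)-b_p\nabla h(x).
\]
Then $\ip{v_y-v_x}{y-x}=(a_p+b_p)\ip{\nabla h(y)-\nabla h(x)}{y-x}\le0$. So we can
choose $f$ with domain $\{x,y\}$ such that
\[
\ip{v_y}{y-x}\le(\lambda f+h)(y)-(\lambda f+h)(x)\le\ip{v_x}{y-x}.
\]
Then $x,y,x,y,\dots$ is generated by Algorithm~\ref{alg}.
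\end{proof}

In particular, in the setting of~\cite{BSTV}, where $\mu=-L$, the mirror
forward-reflected-backward method can cycle on a polytope for every stepsize and
every $\beta\ge0$. When $f$ is convex, one extra term removes this obstruction.

\begin{proposition}[reusing the last subgradient]\label{prop:recycle}
Let $f$ be convex, let $0\le\beta<1$, and let Assumption~\ref{ass} hold strictly.
Given $x_{-1},x_0\in C$ and $\zeta_0\in\Rn$, define $v_k$ as in
Algorithm~\ref{alg}, put $\gamma=\lambda/(1-\theta)$, and iterate
\[
x_{k+1}=\argmin_{x\in C}\big\{\gamma f(x)+h(x)-\ip{v_k+\theta\zeta_k}{x}\big\},
\qquad\zeta_{k+1}=v_k+\theta\zeta_k-\nabla h(x_{k+1}).
\]
If $(x_k)$ is well defined and confined, then $x_{k+1}-x_k\to0$ and
$\dist(0,\partial f(x_k)+\nabla g(x_k))\to0$.
\end{proposition}
\begin{proof}
Optimality gives $\zeta_{k+1}\in\gamma\partial f(x_{k+1})$ for $k\in\N$. In the
definition of $\Psi_k$, replace $g$ by $F$ and $e_k$ by
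$\tilde e_k=e_k+\zeta_{k+1}$. As in Lemma~\ref{lem:model},
\[
\tilde e_k-\theta\tilde e_{k-1}=\nabla h(x_{k+1})-v_k+\zeta_{k+1}-\theta\zeta_k=0,
\]
and $\Psi_k-\gamma f-h$ is affine with gradient $-\nabla h(x_{k+1})-\zeta_{k+1}$.
Since $f$ is convex, $\Psi_k(x)\ge V_k+D_h(x,x_{k+1})$ for $k\in\N$. For $m\ge1$,
formula~\eqref{eq:Vmi}, with the same replacements, therefore holds with ``$\le$''
for $i\ge0$ and with equality for $i=-1$. This is all that the proof
of~\eqref{eq:descent} needs. The lsc function $F$ is bounded below on compact
subsets of $C$, so $x_{k+1}-x_k\to0$ follows as in Theorem~\ref{thm:abstract}.
Finally, the vectors $y_k=\zeta_k+\gamma\nabla g(x_k)$ satisfy
\[
y_{k+1}-\theta y_k=v_k+\lambda\nabla g(x_k)-\nabla h(x_{k+1})
+\gamma\big(\nabla g(x_{k+1})-\nabla g(x_k)\big)\to0 .
\]
As $\theta<1$, this implies $y_k\to0$.
\end{proof}

\section{Conclusions}\label{sec:conclusion}
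For constant parameters that must work for all kernels, the first question
in~\cite[Section~8]{WW} has the following answer. BiFRB does not survive the
passage to relative smoothness. Its mirror form survives on composite problems
exactly in the range of~\cite{WTOW}, which has no positive inertia. On smooth
problems, it allows every $\beta\in[0,1)$, with exactly the stepsizes of
Theorem~\ref{thm:smooth}. In both cases the entropy is a worst kernel. We have not
settled the following questions.
\begin{itemize}
\item[-] The dimension of our periodic orbits depends on the parameters. What is
the exact range for the entropy in a fixed dimension?
\item[-] Our results do not cover varying parameters, such as the Nesterov
sequence used in~\cite[Remark~4.3]{WW}. Which stepsize sequences can accompany it
on smooth problems?
\item[-] Is there a version of Proposition~\ref{prop:recycle} for nonconvex $f$,
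and what is its exact range?
\end{itemize}

\end{document}
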